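# A SUM RULE FOR THE STATIONARY SCHEDULES OF SWITCHED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-insertion algorithms pass through schedules that are stationary in their own switching times, in spaces of growing dimension. This paper asks whether the stationary schedules of different dimensions constrain one another, and what becomes of each of them in the larger spaces. Both questions are answered for $C^2$ systems with $q$ modes and a free terminal state, under a nondegeneracy condition that is shown to be generic. The Hessian index and the signs of the insertion gradients assign to each stationary schedule an explicit rational function of a variable $z$. As formal power series, these functions always add up to $q/(1+(q-1)z)$. The same signs decide exactly whether the Morse critical groups of a schedule vanish once enough switches are allowed.

**Keywords:** Switched systems, optimal control, mode insertion, switching-time optimization, Morse theory.

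## 1. INTRODUCTION

Consider a switched system

$$\dot x=f_{u(t)}(x),\qquad x(0)=x_0\in R^n,\qquad t\in[0,T],\tag{1}$$

where the *schedule* $u$ is piecewise constant with values in a set $A$ of $q\ge2$ modes, and let its cost be

$$J(u)=\int_0^TL(x(t))\,dt.\tag{2}$$

Ref. (Axelsson *et al.*, 2005) minimizes $J$ by alternating two steps. The first makes the switching times stationary. The second computes the least insertion gradient $\Theta$, and inserts a mode if $\Theta<0$. The gradient formulas can be found in (Egerstedt *et al.*, 2006), and the approach was developed further in (Gonzalez *et al.*, 2010; Wardi and Egerstedt, 2011; Caldwell and Murphey, 2016).

In this scheme a stationary schedule with $\Theta<0$ is only a point to be left behind. It remains, however, a point of every larger space, where it may be a saddle. This raises two questions. Is there a law that ties together the stationary schedules of all dimensions? And how many more switches must be allowed before a given one stops affecting the topology of the sublevel sets of $J$?

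For two modes the answers are short. Suppose that the stationary schedules are nondegenerate. Let such a schedule $s$ have $N$ switches and Hessian index $\mu$, and call a maximal interval on which insertion lowers the cost a *window*. If $s$ has $r$ interior windows and $b$ windows at the ends of $[0,T]$, then

$$\sum_s(-1)^{\mu}z^{N}(1-z^2)^{r}(1-z)^{b}=\frac{2}{1+z},\tag{3}$$

whatever the dynamics, the cost and the horizon. (A window equal to $[0,T]$ counts as $r=-1$, $b=2$.) Moreover, if $\Theta<0$ and no window is $[0,T]$, the last space in which $s$ is homologically critical is the one that allows $N+2r+b-1$ switches. We prove versions of both statements for any number of modes. A new phenomenon appears with three modes: if two modes have negative insertion gradients at the same instant, then $s$ is critical in infinitely many of the spaces.

Morse theory for optimal control has been studied in (Agrachev and Vakhrameev, 1991; Agrachev and Beschastnyi, 2018), and the switching-time Hessian in (Agrachev *et al.*, 2002). Those works concern extremals of problems with no bound on the number of switches, whereas schedules with $\Theta<0$ violate the maximum principle. The closest work known to us is (Lämmel and Shikhman, 2019), on minimization over vectors with few nonzero entries. There, too, a stationary point that does not use its whole budget is a saddle at which several cells are attached. The difficulty in the present setting is that modes can be inserted at a continuum of times, and that adjacent insertions share switches.

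Our separation of a Hessian part from a transversal part follows the pattern of (Goresky and MacPherson, 1988). The function $q/(1+(q-1)z)$ is the magnitude of $q$ equidistant points (Leinster, 2013), and we borrow from that theory the expansion of an inverse matrix as an alternating sum over words; see (Tajima and Yoshinaga, 2023).

Section 2 formulates the problem and states the results, and Section 3 proves them. Section 4 works out two examples, and Section 5 concludes.

## 2. PROBLEM FORMULATION AND RESULTS

The following assumption is in force throughout.

**Assumption 2.1.** The functions $f_\alpha$ and $L$ are of class $C^2$, and $\|f_\alpha(x)\|\le K(1+\|x\|)$ on $R^n$ for some constant $K$.

A word $\alpha_0\ldots\alpha_l$ over $A$ and times $0=\tau_0\le\tau_1\le\dots\le\tau_{l+1}=T$ define the schedule that runs mode $\alpha_i$ from $\tau_i$ to $\tau_{i+1}$. A word is *reduced* if adjacent letters differ. Let $X_M$ be the set of schedules with at most $M$ switches. The distance between two schedules is the measure of the set on which they differ. Then $X_M$ is a finite CW complex, with one open $l$-cell $\{0<\tau_1<\dots<\tau_l<T\}$ for each of the $q(q-1)^l$ reduced words of length $l+1\le M+1$.

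Define the costate by $\dot p=-Df_{u(t)}(x)^Tp-\nabla L(x)$, $p(T)=0$, and put $h_\alpha(u,t):=p(t)^Tf_\alpha(x(t))$. These functions are Lipschitz in $(u,t)$. The cost is $C^2$ on each open cell, and on each closed simplex of times we have (Egerstedt *et al.*, 2006)

$$\frac{\partial J}{\partial\tau_i}=h_{\alpha_{i-1}}(u,\tau_i)-h_{\alpha_i}(u,\tau_i).\tag{4}$$

On an interval where $u$ uses only the modes $\alpha$ and $\beta$, differentiation gives, whichever of the two is running,

$$\frac{d}{dt}(h_\beta-h_\alpha)=\omega_{\alpha\beta}(u,t):=p^T(Df_\beta f_\alpha-Df_\alpha f_\beta)-\nabla L^T(f_\beta-f_\alpha).\tag{5}$$

A schedule $s$ is *stationary* if it is a critical point of $J$ on its own open cell. This includes the constant schedules, and every schedule returned by the first step of the algorithm of (Axelsson *et al.*, 2005). By (4), the *insertion gradients* of a stationary schedule,

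$$d_\beta(t):=h_\beta(s,t)-h_{s(t)}(s,t),$$

are continuous. We put $\Theta(s):=\min_{\beta,t}d_\beta(t)\le0$. Note that $d_\beta(T)=0$ for all $\beta$.

**Definition 2.1.** A stationary schedule $s$ is *nondegenerate* if:

(i) $d_\beta(0)\ne0$ for $\beta\ne s(0)$, and $\dot d_\beta(T)\ne0$ for $\beta\ne s(T)$;

(ii) at each $t\in(0,T)$ at most two of the numbers $d_\beta(t)$ vanish, and $\omega_{\alpha\beta}(s,t)\ne0$ whenever $d_\alpha(t)=d_\beta(t)=0$ with $\alpha\ne\beta$;

(iii) the Hessian of $J$ on the cell of $s$ is nonsingular at $s$.

Fix such an $s$. Let $N$ be its number of switches, and $\mu$ the number of negative eigenvalues of the Hessian. A time in $(0,T)$ at which two of the $d_\beta$ vanish is a *tie*. Every switch is a tie. By (i), (ii) and (5) there are finitely many ties $t_1<\dots<t_m$, and they cut $(0,T)$ into open intervals $I_0,\dots,I_m$.

Let $a_j$ be the mode of $s$ on $I_j$, let $B_j:=\{\beta:d_\beta<0\text{ on }I_j\}$, and let $k_j:=|B_j|$. At the tie $t_j$, write $B:=\{\beta:d_\beta(t_j)<0\}$ and $\kappa_j:=|B|$. If $a$ and $b$ are the tied modes, then $h_b-h_a$ changes sign at $t_j$. Hence there are four kinds of ties:

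| Kind | $(a_{j-1},B_{j-1})$ | $(a_j,B_j)$ |
|---|---|---|
| entry | $(a,B)$ | $(a,B\cup\{b\})$ |
| exit | $(a,B\cup\{b\})$ | $(a,B)$ |
| lower switch | $(a,B)$ | $(b,B)$ |
| upper switch | $(a,B\cup\{b\})$ | $(b,B\cup\{a\})$ |

With $\zeta_j:=z/(1+\kappa_jz)$, define the *weight* of $s$ by

$$W_s(z):=\frac{(-1)^\mu(1-z)}{(1+k_0z)(1+(k_m-1)z)}\prod_{\text{switches }t_j}\zeta_j\prod_{\text{exits }t_j}(1-\zeta_j^2).\tag{6}$$

Its power series starts with $(-1)^\mu z^N$.

**Proposition 2.1 (sum rule).** If all stationary schedules are nondegenerate, then each $X_M$ contains finitely many of them, and

$$\sum_{s\text{ stationary}}W_s(z)=\frac{q}{1+(q-1)z}\tag{7}$$

as formal power series. If nondegeneracy is assumed only in $X_M$, then the sum over the stationary schedules in $X_M$ satisfies (7) modulo $z^{M+1}$.

Thus the signed number of stationary schedules with $N$ switches is determined by the indices and insertion gradients of those with fewer switches. For $q=2$ every $\kappa_j$ is zero, and (7) becomes (3).

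The value $W_s(1)$ is $(-1)^\mu$ if $\Theta(s)=0$, and zero otherwise. So if the stationary schedules are nondegenerate and finite in number, then the number of those that satisfy the stopping rule $\Theta=0$ is odd.

We turn to the second question. For $M\ge N$ the *critical groups* of $s$ in $X_M$ are

$$C_j(s,M):=H_j(S,S\setminus\{s\}),\qquad S:=\{u\in X_M:J(u)\le J(s)\},$$

with rational coefficients. We say that $s$ is *critical in $X_M$* if one of them is nonzero.

Criticality rules out any family of descent curves in $X_M$ that depends continuously on the starting point near $s$. Indeed, suppose $\Phi(u,\lambda)\in X_M$ is continuous for $u$ near $s$ and $\lambda\in[0,1]$, with $\Phi(u,0)=u$ and $J(\Phi(u,\lambda))<J(u)$ for $\lambda>0$. Then $\Phi$ deforms a neighborhood of $s$ in $S$ into $S\setminus\{s\}$ through maps of pairs, so the groups vanish by excision.

A *window* of $s$ is the closure of a maximal run of consecutive intervals $I_j$ with $k_j\ge1$. Its *anchors* are the lower switches and the endpoints $0,T$ that it contains. A window is *simple* if $k_j=1$ throughout and it has at most one anchor. The *price* of a simple window is 2 if it has no anchor, and 1 otherwise.

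**Proposition 2.2.** Let $s$ be a nondegenerate stationary schedule.

(a) If $\Theta(s)=0$, then for every $M\ge N$ the group $C_\mu(s,M)$ is one-dimensional and the others vanish.

(b) If $\Theta(s)<0$, then $C_j(s,M)=0$ for all $j<\mu+\lfloor(M-N)/2\rfloor$.

(c) If $\Theta(s)<0$ and all windows are simple, with prices $g_1\le\dots\le g_r$, then

$$\sum_{M\ge N}\sum_j\dim C_j(s,M)\,\eta^jz^M=\eta^\mu z^N\,\frac{1-z^{g_1}}{1-z}\prod_{\nu=2}^r(1+\eta z^{g_\nu}).\tag{8}$$

In particular, the largest $M$ for which $s$ is critical is $N+g_1+\dots+g_r-1$.

(d) If some window is not simple, then $s$ is critical in $X_M$ for infinitely many $M$.

Part (b) extends the principle behind mode insertion. Two spare switches remove the group of degree 0, which detects minima. Four remove the group of degree 1, which detects mountain passes. The bound is sharp: if there are $r$ windows, all simple and of price 2, then (8) gives $\dim C_{\mu+l}(s,N+2l)=\binom{r-1}{l}$.

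Finally, nondegeneracy is generic. Let $\ell_\alpha$ be smooth functions with $\ell_\alpha(T)=0$, and add $\int_0^T\ell_{u(t)}(t)\,dt$ to $J$. The new problem again has the form (1)–(2). To see this, adjoin as a state the time $x^\alpha$ spent in each mode, add $-\sum_\alpha x^\alpha\ell_\alpha'(\sum_\beta x^\beta)$ to $L$, and integrate by parts.

**Proposition 2.3.** Fix $\epsilon>0$, and let $\ell_\alpha(t)=\epsilon(T-t)\sum_{k\ge0}c_{\alpha k}t^k/k!$, where the $c_{\alpha k}$ are independent and uniform on $[-1,1]$. With probability one, all stationary schedules of the perturbed problem are nondegenerate.

## 3. PROOFS

We use three standard facts. Consider a flow on a locally compact metric space, and a continuous function $F$ that strictly decreases along all nonconstant orbits. The critical groups of $F$ at an isolated rest point, defined as above, equal the homology of its Conley index (Rybakowski, 1987, Chapter III). The continuation, product and Morse theorems for that index (Conley, 1978; Rybakowski, 1987) therefore give the following.

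**(C1)** If a continuous one-parameter family of such flows has the same unique rest point in a fixed neighborhood, then the critical groups at that point are the same for all members.

**(C2)** Adding to $F$ a nondegenerate quadratic form of index $k$ in new variables raises the degrees of the critical groups by $k$.

**(C3)** If the space is compact and has finitely many rest points, each with critical groups of finite total dimension, then their Euler characteristics add up to that of the space.

In the lemmas below, $s$ is a nondegenerate stationary schedule, $U$ is its number of upper switches, and $M\ge N$. We first replace $J$ by its linearization

$$J_0(u):=\int_0^Td_{u(t)}(t)\,dt.$$

**Lemma 3.1.** The schedule $s$ is isolated among the stationary schedules in $X_M$. The group $C_j(s,M)$ is isomorphic to the critical group of degree $j-\mu+U$ of $J_0$ at $s$ in $X_M$.

*Proof.* **Step 1: a family of costs.** For $l=1,\dots,N$, let $\beta_l$ be the mode that $s$ leaves at its $l$th switch. Choose a smooth function $\chi_l$ that equals 1 near this switch, and whose support lies in $(0,T)$ and contains no other tie. Put

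$$y_l(u):=\int_0^T\chi_l(t)\big(1_{u(t)=\beta_l}-1_{s(t)=\beta_l}\big)dt.$$

On the cell of $s$, near $s$, this is the displacement of the $l$th switching time. For $\lambda\in[0,1]$ and $\xi\in R^N$ define

$$F_\lambda(u,\xi):=\lambda J(u)+(1-\lambda)J_0(u)+Q_\lambda(y(u),\xi),$$

where the quadratic forms $Q_\lambda$ on $R^{2N}$ are chosen as follows.

The Hessian of $J_0$ at $s$ is diagonal. Its entries are positive at lower switches and negative at upper switches, so it has index $U$. Let $Q_1$ and $Q_0$ be nondegenerate forms in $\xi$ alone, of indices $U$ and $\mu$ respectively. Then the Hessians of $F_1$ and $F_0$ in $(\tau,\xi)$ at $(s,0)$ both have index $\mu+U$, so they are joined by a path of nonsingular symmetric matrices. Choose $Q_\lambda$ so that the Hessian of $F_\lambda$ follows this path.

Eq. (4) holds for $F_\lambda$ with $h_\alpha$ replaced by

$$\tilde h_\alpha(t):=\lambda h_\alpha(u,t)+(1-\lambda)h_\alpha(s,t)+\sum_{l:\,\beta_l=\alpha}\frac{\partial Q_\lambda}{\partial y_l}\,\chi_l(t).$$

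**Step 2: the flows.** Let $\Gamma(t,t'):=\min(t,t')\,(T-\max(t,t'))$. On each closed simplex of times consider the equations

$$\tau_i'=-\sum_k\Gamma(\tau_i,\tau_k)\frac{\partial F_\lambda}{\partial\tau_k},\qquad\xi'=-\nabla_\xi F_\lambda.\tag{9}$$

The right-hand side is locally Lipschitz, has linear growth in $\xi$, and is tangent to every face. It therefore defines a flow that preserves every open face.

By (4), the terms of the sum that belong to a block of coincident times telescope. Times equal to 0 or $T$ contribute nothing. Hence the actual switching times of a schedule obey (9) for its reduced word, however the schedule is represented. The flows thus descend to a flow on the quotient $X_M\times R^N$, continuous in $\lambda$.

The matrix $(\Gamma(\tau_i,\tau_k))$ is positive definite for distinct times in $(0,T)$. So $F_\lambda$ strictly decreases except at the rest points, and these are the points where its gradient in $(\tau,\xi)$ on the open cell vanishes.

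**Step 3: uniform isolation.** Let $(u_k,\xi_k)\to(s,0)$ be rest points for parameters $\lambda_k$. Uniformly in $u$ we have $p(t)/(T-t)=\nabla L(x(T))+O(T-t)$. Hence $h_\alpha(u,t)/(T-t)$ extends continuously to $X_M\times[0,T]$, and along our sequence

$$\tilde h_\alpha(t)/(T-t)\to h_\alpha(s,t)/(T-t)\quad\text{uniformly.}$$

Consider the function $d_{u_k(t)}(t)/(T-t)$. It consists of at most $M+1$ pieces of finitely many fixed continuous functions on $[0,T]$. Its jumps tend to zero, because $u_k$ is a rest point. It vanishes outside a set whose measure tends to zero. It therefore tends to zero uniformly.

Fix small neighborhoods of the ties, on which all the $\chi_l$ are constant. By (i) and (ii), for large $k$ we have $u_k=s$ outside these neighborhoods, and inside each of them $u_k$ uses only the two tied modes $a,b$. There, by (5), the derivative of $\tilde h_b-\tilde h_a$ is

$$\lambda_k\omega_{ab}(u_k,t)+(1-\lambda_k)\omega_{ab}(s,t),$$

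which does not vanish. So $u_k$ switches at most once in each neighborhood, and hence lies in the cell of $s$. Since the Hessians are nonsingular and continuous in $\lambda$, it follows that $(u_k,\xi_k)=(s,0)$ for large $k$.

The lemma now follows from (C1), and from (C2) applied to $F_1$ and $F_0$. □

The next lemma reduces the problem to combinatorics. Let $D$ be the set of schedules that use on each $I_j$ only modes from $B_j\cup\{a_j\}$. Let $D'\subset D$ consist of those which, for some $j$, do not use $a_j$ on $I_j$. Write $D_M$ and $D'_M$ for their intersections with $X_M$.

The set $D$ is a product of spaces of schedules, one for each $I_j$, and we give it the product cells. The cellular chain complex $\mathcal K$ of $(D,D')$ has one generator for each tuple $(w_0,\dots,w_m)$, where $w_j$ is a reduced word over $B_j\cup\{a_j\}$ containing $a_j$. The degree of this generator is $\sum_j(|w_j|-1)$. Its *excess* is $e\ge0$ if the concatenation $w_0\ldots w_m$ has $N+e$ changes of letter. The generators of excess at most $e$ span a finite-dimensional subcomplex $\mathcal K_e$, which is the chain complex of $(D_{N+e},D'_{N+e})$.

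**Lemma 3.2.** $C_j(s,M)\cong H_{j-\mu+U}(\mathcal K_{M-N})$.

*Proof.* Deform $J_0$ into $J_1(u):=\int_0^T\operatorname{sgn}d_{u(t)}(t)\,dt$ through the costs with integrands $\phi_\beta:=(1-\lambda)d_\beta+\lambda\operatorname{sgn}d_\beta$.

For these costs use the first equation of (9) with a different kernel. Put $\Gamma(t,t'):=(\min(t,t')-t_j)(t_{j+1}-\max(t,t'))$ if $t,t'\in I_j$, where $t_0=0$ and $t_{m+1}=T$, and put $\Gamma:=0$ otherwise. Each $\phi_\beta$ is Lipschitz on each $I_j$, and $\Gamma$ vanishes at the ties. So the vector field is again Lipschitz, and Step 2 above applies.

The rest points are now the schedules for which $\phi_{u(t)}(t)$ is continuous on every $I_j$. On $I_j$ we have $\phi_{a_j}=0$, while the other $\phi_\beta$ do not vanish. Thus a rest point that uses $a_j$ somewhere on $I_j$ uses it throughout. Let $V\subset X_M$ be the open set of schedules that use $a_j$ somewhere on $I_j$ for every $j$. Then $s$ is the only rest point in $V$, and by (C1) we may replace $J_0$ by $J_1$.

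Cut the arcs of each $u\in V$ at the ties. In every $I_j$, multiply the lengths of the arcs on which $d_{u(t)}(t)>0$ by a factor decreasing from 1 to 0, and rescale all arcs to fill $I_j$. This deformation is continuous, fixes $V\cap D$, adds no switch, and does not increase $J_1$. A schedule $u\ne s$ with $J_1(u)\le0$ has an arc on which $d_{u(t)}(t)<0$, and keeps it. By excision, the critical groups of $J_1$ are therefore $H_*(D_M,D_M\setminus\{s\})$.

For $u\in D_M\setminus\{s\}$, let $\theta\in(0,1]$ be the largest, over $j$, of the fractions of $I_j$ on which $u\ne a_j$. In every $I_j$, stretch the arcs of modes other than $a_j$ by a common factor increasing from 1 to $1/\theta$, and shrink the arcs of $a_j$ proportionally to make room. This is a deformation retraction of $D_M\setminus\{s\}$ onto $D'_M$. Lemma 3.1 completes the proof. □

**Lemma 3.3.** The sum of $(-1)^{\rm degree}z^{N+{\rm excess}}$ over the generators of $\mathcal K$ equals $(-1)^{U-\mu}W_s(z)$.

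*Proof.* Let $Z$ be the $q\times q$ matrix with 1 on the diagonal and $z$ elsewhere. For $B\subset A$, let $R_B$ be the inverse of the principal submatrix of $Z$ on $B$, padded with zeros. By the Neumann series, the $(\alpha,\beta)$ entry of $R_B$ is the sum of $(-z)^{|w|-1}$ over the reduced words $w$ over $B$ that begin with $\alpha$ and end with $\beta$. The sum to be computed is therefore

$$\mathbf 1^TP_0ZP_1Z\cdots ZP_m\mathbf 1,\qquad P_j:=R_{B_j\cup\{a_j\}}-R_{B_j}.\tag{10}$$

Write $\mathbf 1_B$ for the indicator vector of $B$, and put

$$v_j:=\mathbf 1_{\{a_j\}}-\frac{z}{1+(k_j-1)z}\mathbf 1_{B_j},\qquad v_j^*:=\mathbf 1_{\{a_j\}}+\frac{z}{1+k_jz}\mathbf 1_{A\setminus(B_j\cup\{a_j\})}.$$

Since $Z=(1-z)I+z\mathbf 1\mathbf 1^T$, we find

$$\mathbf 1^Tv_j=\frac{1-z}{1+(k_j-1)z},\qquad Zv_j=c_jv_j^*,\qquad c_j:=(1+k_jz)\,\mathbf 1^Tv_j.$$

In particular $Zv_j$ vanishes on $B_j$ and equals $c_j$ at $a_j$, so block inversion gives $P_j=v_jv_j^T/c_j$. Hence (10) equals

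$$\frac1{1+k_0z}\cdot\prod_{j=1}^m v_{j-1}^Tv_j^*\cdot\frac{1-z}{1+(k_m-1)z}.$$

From the table of ties, $v_{j-1}^Tv_j^*$ is $1$ at an entry, $1-\zeta_j^2$ at an exit, $\zeta_j$ at a lower switch, and $-\zeta_j$ at an upper switch. □

*Proof of Proposition 2.1.* The stationary schedules in $X_M$ are the rest points of the flow constructed in Step 2, taken for $J$ and without $\xi$. They form a closed set and are isolated by Lemma 3.1, so they are finite in number.

By Lemmas 3.2 and 3.3, the Euler characteristic of $C_*(s,M)$ is the sum of the coefficients of $W_s$ up to $z^M$. The Euler characteristic of $X_M$ is $\sum_{l\le M}(-1)^lq(q-1)^l$, which is the same sum for $q/(1+(q-1)z)$. Now apply (C3) to $X_0,\dots,X_M$. □

**Remark 3.1.** There is also an identity for each reduced word $\sigma$. The flows and retractions above preserve closed cells, so Lemma 3.2 holds in any finite subcomplex. Apply (C3) to the closed cell of $\sigma$ and to its boundary, and subtract. This gives

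$$\sum_s(-1)^{\mu(s)-U(s)}n_s(\sigma)=(-1)^{|\sigma|-1},$$

where $n_s(\sigma)$ is the sum of $(-1)^{\rm degree}$ over the generators for $s$ whose concatenation reduces to $\sigma$. Only schedules whose word is a subsequence of $\sigma$ contribute, and those with word $\sigma$ contribute $(-1)^{\mu(s)}$.

For Proposition 2.2 we need a smaller complex. Call a maximal run of intervals $I_j$ separated only by upper switches a *stretch*. On a stretch the alphabet $B_j\cup\{a_j\}$ is constant, and $s$ spells a reduced word $\rho$. Give $D$ the coarser cells obtained by cutting only between stretches. Let $D''\subset D'$ be the subcomplex of schedules whose word on some stretch does not contain the corresponding $\rho$ as a subsequence. Let $\bar{\mathcal K}$ be the chain complex of $(D,D'')$, filtered by excess as before.

**Lemma 3.4.** The inclusion of pairs induces isomorphisms $H_*(\bar{\mathcal K}_e)\cong H_*(\mathcal K_e)$ for all $e$.

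*Proof.* Remove the cuts at upper switches one at a time. At every stage, call a schedule *full* if its word on each part contains the word of $s$ on that part as a subsequence. The relative homology in question is the Borel–Moore homology of the set of full schedules in $D_{N+e}$.

Let the cut at $t_*$ separate parts on which $s$ spells $\rho'$ and $\rho''$. Since $\rho'\rho''$ is reduced, a schedule that is full before the removal is full after it. Take an open cell of schedules that are full after the removal. In its word on the merged part, let $l$ be the first position at which a subsequence $\rho'$ is completed. Let $l'>l$ be the last position at which a subsequence $\rho''$ can start.

A schedule of this cell was full before the removal exactly when its $l$th arc starts before $t_*$ and its $l'$th arc ends after $t_*$. These conditions define a nonempty open convex subset of the cell, and restriction to such a subset is an isomorphism in Borel–Moore homology. The number of switches is constant on the cell. Induction over the skeleta of $D_{N+e}$ and the five lemma finish the proof. □

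*Proof of Proposition 2.2.* **(a)** If $\Theta(s)=0$, then all $B_j$ are empty, $U=0$, and $\mathcal K$ has a single generator, of degree and excess zero.

**(b)** The complex of all schedules over a nonempty alphabet has the homology of a point. Indeed, overwriting a growing initial interval with a fixed mode contracts each skeleton inside the next one. Now $\mathcal K$ is a tensor product over $j$, and its $j$th factor is the quotient of the complexes for $B_j\cup\{a_j\}$ and $B_j$. This factor is acyclic if $B_j\ne\emptyset$. So if $\Theta(s)<0$, then $\mathcal K$ is acyclic, and by Lemma 3.4 so is $\bar{\mathcal K}$. Consequently

$$H_k(\bar{\mathcal K}_e)\cong H_{k+1}(\bar{\mathcal K}/\bar{\mathcal K}_e).$$

A generator of $\bar{\mathcal K}$ is obtained by inserting some number $\delta$ of letters into the words $\rho$. Its degree is $U+\delta$ and its excess is at most $2\delta$. All generators of $\bar{\mathcal K}/\bar{\mathcal K}_e$ therefore have degree at least $U+\lfloor e/2\rfloor+1$. Lemma 3.2 gives (b).

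**Splitting by windows.** Outside the windows, a schedule in $D$ agrees with $s$. Hence $\mathcal K$ is a tensor product of acyclic complexes $\mathcal K^\nu$, one for each window, and excesses add. Lemmas 3.3 and 3.4 apply to each window together with its adjacent intervals, since their proofs use only the sequence $(a_j,B_j)$.

An acyclic filtered complex over a field, finite-dimensional in each degree, is a filtered direct sum of two-term complexes $Y\mapsto\partial Y$ (Barannikov, 1994). Call these *pairs*, and call the excess of $Y$ minus that of $\partial Y$ the *gap* of the pair.

Consider a tensor product of pairs with gaps $g_1\le\dots\le g_r$. The direct sum of its truncations over all $e$ is a shifted Koszul complex of $z^{g_1},\dots,z^{g_r}$ over $\mathbb Q[z]$. A change of basis turns this into the Koszul complex of $z^{g_1},0,\dots,0$, with the same gradings. So the homology of the truncations has the generating function

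$$\eta^{k}z^{e}\,\frac{1-z^{g_1}}{1-z}\prod_{\nu=2}^r(1+\eta z^{g_\nu}),\tag{11}$$

where $k$ and $e$ are the degree and excess of the product of the elements $\partial Y$. In particular, pairs of gap zero can be ignored.

**(c)** Let a simple window have price $g$ and $U_\nu$ upper switches. We claim that $\mathcal K^\nu_e$ has one-dimensional homology, in degree $U_\nu$, for $0\le e<g$, and is acyclic for $e\ge g$. Then $\mathcal K^\nu$ has exactly one pair of positive gap. That gap is $g$, and $\partial Y$ has degree $U_\nu$ and excess zero. So (8) follows from (11) and Lemma 3.2.

To prove the claim we work in $\bar{\mathcal K}^\nu$. Suppose the window does not contain 0. Its first stretch has a two-letter alphabet, and its word $\rho$ begins with the mode $a$ that runs just before the window. The admissible words on this stretch are $\rho$ and the two alternating words of each greater length. Let $\rho^+$ be $\rho$ with one letter appended. The words other than $\rho$ and $\rho^+$ form couples $(w,aw)$, where $w$ does not begin with $a$.

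The two words of a couple give the same excess, whatever the words on the other stretches are. Also, $w$ occurs in $\partial(aw)$ with coefficient $\pm1$. Adjoining the couples to $\{\rho,\rho^+\}$ in order of length therefore gives subcomplexes whose successive quotients are acyclic at every level of excess. So we may keep only $\rho$ and $\rho^+$. A symmetric reduction applies to the last stretch if the window does not contain $T$. There are three cases.

- *No anchor.* There is one stretch, $\partial\rho^+=\pm\rho$, and $\rho^+$ has excess 2.
- *The anchor is $T$.* The same holds, but $\rho^+$ has excess 1. The anchor 0 is symmetric.
- *The anchor is a lower switch*, with $B=\{\gamma\}$. There are two stretches, and we reduce both. The remaining generators are $(\rho_1,\rho_2)$, of excess 0, and $(\rho_1\gamma,\rho_2)$, $(\rho_1,\gamma\rho_2)$, $(\rho_1\gamma,\gamma\rho_2)$, each of excess 1. The four span an acyclic complex.

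This proves the claim.

**(d)** Let $E_\nu(z)$ be the sum of $(-1)^{\rm degree}z^{\rm excess}$ over the generators of $\mathcal K^\nu$. By Lemma 3.3, $E_\nu=\pm(1-z)G$, where $G$ is the product of the following factors:

- $1+z$ if the window does not contain $T$, and $1/(1+(k_m-1)z)$ if it does;
- $1/(1+k_0z)$ if the window contains 0;
- $1/(1+\kappa_jz)$ for each switch in the window;
- $(1+(\kappa_j-1)z)(1+(\kappa_j+1)z)/(1+\kappa_jz)^2$ for each exit in the window with $\kappa_j\ge1$.

Since $E_\nu\ne0$, every window has a pair of positive gap. We show that $G$ is not a polynomial if the window is not simple. As $G$ has no pole at 1, neither is $E_\nu$.

Let $\deg G$ be the degree of the numerator minus that of the denominator. Starting from 1, it drops by one for each anchor, for each exit with $\kappa_j=1$, and for each upper switch with $\kappa_j\ge1$. It drops once more if the window contains $T$ and $k_m\ge2$. Thus two anchors give $\deg G<0$.

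Now let the largest $k_j$ in the window be $k\ge2$. Then either there is an exit with $\kappa_j=1$, or the window contains $T$ and $k_m\ge2$. So $\deg G\le0$. Equality requires that there be no anchor and no switch with $\kappa_j\ge1$. In that case there is an exit with $\kappa_j=k-1$, and its factor $1+kz$ is not cancelled, so $G$ is not constant. In all cases $G$ is not a polynomial.

A window that is not simple therefore has infinitely many pairs of positive gap. The excesses of their elements $\partial Y$ are unbounded, because each $\mathcal K^\nu_e$ is finite-dimensional. Tensor these pairs with one fixed pair of positive gap from each other window. By (11), $H_*(\mathcal K_e)\ne0$ for infinitely many $e$. □

*Proof of Proposition 2.3.* There are countably many reduced words, so fix one, with $N$ switches. Condition on all $c_{\alpha k}$ with $k>N+1$. The free part of each $\ell_\alpha$ is then a polynomial of degree at most $N+2$ vanishing at $T$, and its law has a density on the space of such polynomials.

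The perturbation adds $\ell_\beta-\ell_\alpha$ to $h_\beta-h_\alpha$. Stationarity is thus a system of $N$ equations that are affine in the free coefficients and $C^1$ in the $N$ switching times. A failure of (i), or of (ii) at a switch, adds one equation. A failure of (ii) elsewhere adds two equations and one unknown time.

By Hermite interpolation, each of these enlarged systems has full rank in the coefficients. It has one more equation than unknown times, and is locally Lipschitz in those times. Solving locally for as many coefficients as there are equations shows that the bad coefficients lie in countably many Lipschitz images of sets of dimension one less. They form a null set.

For (iii), solve the stationarity equations locally for $N$ of the coefficients, as $C^1$ functions of $\tau$ and of the remaining coefficients. The Hessian is singular exactly when the derivative of this map in $\tau$ is singular. Sard's theorem for $C^1$ maps of $R^N$ into $R^N$, together with Fubini's theorem, again gives a null set. □

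## 4. EXAMPLES

First, let $\dot x=u\in\{-1,1\}$, $L=x^2$, $x_0=1$, and $2P<T<2P+2$ for an integer $P\ge1$. Along a stationary schedule $pu+x^2$ is constant and equals $c^2$, where $c:=|x(T)|$. The insertion gradient of the idle mode is then $2(x^2-c^2)$. Hence all switches occur at $|x|=c$, and every arc after the first runs between $c$ and $-c$. This leaves two families:

- schedules that start upward, with $c=(T+1)/(2N+1)>1$, for $0\le N\le P$;
- schedules that start downward, with $c=(T-1)/(2N+1)$, for all $N\ge0$.

Up to a constant, $J$ is a positive combination of the cubes of $|x(\tau_1)|,\dots,|x(\tau_N)|,|x(T)|$, which are locally affine in $\tau$. So $\mu=0$, and all these schedules are nondegenerate.

If $c>1$, the only window is $[0,T]$ and the weight is $z^N(1-z)/(1+z)$. If $c<1$, which happens in the second family for $N\ge P$, the only window is $[1-c,T]$ and the weight is $z^N(1-z)$. The sum of all weights is

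$$\frac{1-z^{P+1}}{1+z}+\frac{1-z^{P}}{1+z}+z^P=\frac2{1+z},$$

as (7) requires. Each of these schedules is a strict local minimum in its switching times, and each has $\Theta<0$. Yet by Proposition 2.2, the $2P+1$ schedules with $c>1$ are critical in infinitely many spaces, while each of the others is critical only in its own $X_N$.

Second, let $q=3$, $T=1$, and $J=\int_0^1\ell_{u(t)}(t)\,dt$ with $(\ell_1,\ell_2,\ell_3)=(1-t)\,(-1,\,t,\,1-t)$. There are five stationary schedules, and all four kinds of ties occur, at $t=1/2$.

| Word | Tie | $\mu$ | Weight |
|---|---|---|---|
| 1 | none | 0 | $1$ |
| 2 | entry | 0 | $(1-z)/(1+z)^2$ |
| 3 | exit | 0 | $(1-z)/(1+z)^2$ |
| 23 | lower switch | 0 | $z(1-z)/(1+z)^2$ |
| 32 | upper switch | 1 | $-z(1-z)/\big((1+2z)(1+z)^2\big)$ |

The weights add up to $3/(1+2z)$.

## 5. CONCLUSIONS

Mode insertion uses only the least value of the insertion gradients. We have shown that, at a nondegenerate stationary schedule, their signs and the Hessian index determine the critical groups in every one of the nested spaces. This yields a sum rule linking the stationary schedules of all dimensions, and an exact criterion for when a schedule eventually ceases to be critical. We have not treated terminal constraints. Nor have we shown that the vanishing of the critical groups, which is necessary for a continuous family of descent curves, is also sufficient.
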